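\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\def\bbC{{\mathbb C}}
\def\bbE{{\mathbb E}}
\def\bbQ{{\mathbb Q}}
\def\bbR{{\mathbb R}}
\def\bbZ{{\mathbb Z}}
\def\calH{{\mathcal H}}
\def\calI{{\mathcal I}}
\def\calM{{\mathcal M}}
\def\calO{{\mathcal O}}
\def\calT{{\mathcal T}}
\def\calU{{\mathcal U}}
\def\one{{\mathbf 1}}
\def\rd{{\mathrm d}}
\def\tdel{\widetilde{\delta}}
\def\olA{\overline{A}}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ex}{ex}

\begin{document}
\title{The limit of explicit solvability for constrained optimal stopping\\ under regime switching}
\author{Claude}
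\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a perpetual call on a geometric Brownian motion with $n$ regimes, exercisable only at Poisson times and only in $m$ of the regimes. Arai and Takenaka expressed the optimal threshold for $(n,m)=(2,1)$ through roots of quartic equations. We determine how far such formulas can be extended. We regard the thresholds as functions of the discount rate and assume that the other parameters of the dynamics are algebraically independent, which excludes only a null set. For $m=1$ the threshold is algebraic of degree exactly $\binom{2n}{n}^2$, and it is expressible by radicals if and only if $n\le2$. For $m\ge2$ each threshold satisfies, locally on a dense open set, an algebraic differential equation of order $N=(m-1)(2n+1)$, and this order cannot be reduced. On no interval can a threshold, or a value function at a fixed initial state, be obtained by successively solving polynomial equations, linear differential equations of any order, and algebraic differential equations of order less than $N$.
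\end{abstract}

\section{Introduction}
An investor who can pay a fixed cost to acquire a project of value $X_t$ faces, after normalization, the problem
\begin{equation}\label{eq-prob}
\sup_{\tau\in\calT}\bbE\left[e^{-r\tau}(X_\tau-1)\right],
\end{equation}
where $r$ is the discount rate and $\calT$ is the set of admissible investment times. The optimal rule is typically to wait until $X$ passes a threshold, and much of the real options literature since McDonald and Siegel \cite{MS} aims at a formula for that threshold. We ask when such a formula exists. In our model the drift and volatility of $X$ depend on a Markov chain with $n$ regimes. Investment is possible only at the jump times of a Poisson process, and only while the chain is in one of $m$ designated regimes.

We first recall what is known. Dupuis and Wang \cite{DW} solved the case $n=m=1$ with square roots. Nishihara \cite{Nh} obtained a closed form for two regimes with common drift and volatility, one of which forbids investment, without the Poisson constraint. Arai and Takenaka \cite{AT} imposed both constraints and solved $(n,m)=(2,1)$. Their threshold is a rational expression in the roots of two quartic equations. Models in which stopping is allowed at all times and in all regimes were treated by Guo and Zhang \cite{GZ}, Jobert and Rogers \cite{JR}, Bensoussan et al.\ \cite{BYY} and Tanaka \cite{T}. There the thresholds are determined by nonlinear equations, which are solved numerically. This leaves open whether a better method would produce a formula.

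We settle the question for the Poisson-constrained model, for every $n$ and $m$. Fix algebraically independent switching rates, drifts, volatilities and Poisson intensity, and let $r$ vary. The thresholds are then of the following kind (Theorems \ref{thm-one} and \ref{thm-main}).
\begin{center}
\begin{tabular}{ll}
\hline
$m=1$, $n\le2$ & expressible by radicals\\
$m=1$, $n\ge3$ & algebraic of degree $\binom{2n}{n}^2$, not expressible by radicals\\
$m\ge2$ & transcendental, irreducible of order $(m-1)(2n+1)$\\
\hline
\end{tabular}
\end{center}
``Irreducible of order $N$'' means that a differential equation of order $N$ is satisfied, while no succession of polynomial equations, linear differential equations and algebraic differential equations of lower order reaches the function. Thus the model of \cite{AT} is the only one in this family that has more than one regime and is generically solvable by radicals. If its regime constraint is removed, the thresholds become irreducible of order five. In particular, they cannot be written with elementary functions, indefinite integrals, Lambert's $W$, or Bessel, hypergeometric and elliptic functions with fixed parameters.

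Several ingredients are known. We claim no novelty for the threshold form of the optimal rule. Our product formula for $m=1$ is an explicit instance of the solution of Darling, Liggett and Taylor \cite{DLT} for random walks. The transcendence tools are theorems of Ax \cite{Ax} and Rosenlicht \cite{R}, and the submodular function of Section \ref{sec-irr} is a variant of the predimension used by Kirby \cite{K}; see also Aslanyan \cite{As}. Deducing irreducibility from a dichotomy for transcendence degrees goes back to Nishioka's work \cite{Nk} on the first Painlev\'e equation, and Freitag \cite{F} applied the same principle to Pfaffian functions. A recent result on the absence of closed forms in a different control problem is \cite{W}. We know of no earlier result of this kind for the present stopping problem. The main difficulty is that the free boundary is one particular solution of a large system of exponential equations, so that it might satisfy special relations. We exclude these by using the Galois symmetry of the characteristic roots.

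Section 2 sets up the problem and defines what we mean by a formula. Section 3 turns the variational inequality into a finite system of equations. Section 4 treats $m=1$. For $m\ge2$, Section 5 finds all algebraic relations among the unknowns, and Section 6 proves irreducibility. Section 7 contains concluding remarks.

\section{Preliminaries and problem formulation}
Let $\theta$ be a Markov chain on $\{1,\dots,n\}$ with generator $Q=(q_{il})$, where $q_{il}>0$ for $i\ne l$. Let
\[
dX_t=X_t(\mu_{\theta_t}dt+\sigma_{\theta_t}dW_t),
\]
where $\mu_i\in\bbR$, $\sigma_i>0$ and $W$ is a Brownian motion. Put $s_i:=\sigma_i^2/2$. Let $T_1<T_2<\cdots$ be the jump times of a Poisson process of intensity $\eta>0$. The three driving processes are independent. We always assume
\[
r>r_*:=\max\{0,\mu_1,\dots,\mu_n\}.
\]
Fix $1\le m\le n$. Let $\calT$ consist of the stopping times with values in $\{T_p:\theta_{T_p}\le m\}\cup\{\infty\}$, the payoff at $\infty$ being $0$. We write $v_i(x)$ for the value of (\ref{eq-prob}) when $\theta_0=i$ and $X_0=x$. Only the positive part of the payoff matters. Hence the payoff $\alpha(x-K)^+-I$ of \cite{AT} reduces to ours, with the thresholds multiplied by $K+I/\alpha$.

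\begin{lem}\label{lem-basic}
Each $v_i$ is convex and $C^2$, with $v_i(0+)=0$ and $0\le v_i'\le\kappa:=\eta/(\eta+r-r_*)<1$, and
\begin{equation}\label{eq-VI}
s_ix^2v_i''+\mu_ixv_i'-rv_i+\sum_lq_{il}v_l+\eta\one_{\{i\le m\}}(x-1-v_i)^+=0.
\end{equation}
For $i\le m$, the function $v_i$ is affine on no interval, and there is a unique $x_i^*$ with $v_i(x_i^*)=x_i^*-1$. It is optimal to stop at the first $T_p$ at which $\theta\le m$ and $X\ge x^*_\theta$. Finally, $v_i$ and $v_i'$ are continuous in $(x,r)$, and $x_i^*$ is continuous in $r$.
\end{lem}

\begin{proof}
Since $e^{-rt}X_t$ is a supermartingale and $\tau\ge T_1$, the function $v_i$ is a supremum of affine functions with slopes in $[0,\kappa]$, and $0\le v_i(x)\le\kappa x$. So $v_i(x)-x+1$ decreases strictly from $1$ to $-\infty$, which defines $x_i^*$.

Along the times $T_p$ we have a discrete-time Markov stopping problem whose $p$th discounted reward has mean at most $\kappa^px$. The standard theory \cite[Chapter 2]{S} gives the optimal rule and the Bellman equation. Conditioning on the first jump of $\theta$ or of the Poisson process, we can write the latter as
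\[
v_i(x)=\int_0^\infty e^{-(r+\eta-q_{ii})t}\,\bbE[g_i(xY^i_t)]\,dt,\qquad
g_i:=\eta v_i+\eta\one_{\{i\le m\}}(x-1-v_i)^++\sum_{l\ne i}q_{il}v_l,
\]
where $Y^i$ is the geometric Brownian motion of regime $i$ started at $1$. This is the resolvent of a Lipschitz function, so $v_i$ is $C^2$ and satisfies (\ref{eq-VI}). For $i\le m$, the convex function $g_i$ has a kink, and $Y^i_t$ has full support. Hence $v_i$ is strictly convex.

Using the payoff $(x-1)^+$, we see that $v_i(x)$ is convex in $r$, hence continuous in $r$. The bound on the slopes gives joint continuity of $v_i$ and continuity of $x_i^*$. Convexity in $x$ then gives joint continuity of $v_i'$.
\end{proof}

We call the parameters \emph{generic} if the numbers $q_{il}$ $(i\ne l)$, $\mu_i$, $\sigma_i$ and $\eta$ are algebraically independent over $\bbQ$. This holds outside a Lebesgue null set. Some such assumption is necessary: if $m=n$ and all regimes have the same drift and volatility, the problem is that of \cite{DW}.

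Let $\calM$ be the field of germs of meromorphic functions of $r$ at a point $r_0$. From now on a prime denotes $d/dr$.

\begin{dfn}\label{def-red}
A germ $f\in\calM$ is \emph{$d$-reducible} if there are fields $\bbC(r)=M_0\subset\dots\subset M_s\subset\calM$ with $f\in M_s$, such that each $M_{i+1}$ is generated over $M_i$ by some $g$ and its derivatives, where $g$ solves a nontrivial equation over $M_i$ of one of these types:
\begin{enumerate}
\item[(i)] a polynomial equation of any degree;
\item[(ii)] a linear differential equation of any order;
\item[(iii)] an algebraic differential equation of order at most $d$.
\end{enumerate}
\end{dfn}

Substituting an element of $M_i$ into a special function preserves the type of its differential equation. So every finite expression in the functions listed in the introduction is $1$-reducible. The constants in such an expression may depend in any way on the parameters other than $r$.

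\section{Variational inequality}
By continuity, the ordering of the thresholds, ties included, is locally constant on a dense open set of $r$. We work near a point of this set and label the first $m$ regimes so that $y_i:=\log x_i^*$ satisfy $y_1\le\dots\le y_m$. Put $y_0:=-\infty$ and $y_{m+1}:=\infty$. For $0\le j\le m$, define
\[
H_j(\beta):=\diag\left(s_i\beta(\beta-1)+\mu_i\beta-r-\eta\one_{\{i\le j\}}\right)+Q,\qquad F_j:=\det H_j.
\]
With $w_i(y):=v_i(e^y)-e^y+1$, equation (\ref{eq-VI}) becomes
\begin{equation}\label{eq-ODE}
H_j(\partial_y)w=(r\one-\mu)e^y-r\one,\qquad y_j<y<y_{j+1}.
\end{equation}
Let $B_j$ be the set of the $2n$ roots of $F_j$, counted with multiplicity. For $0\le\operatorname{Re}\beta\le1$ the matrix $H_j(\beta)$ is strictly diagonally dominant, and it stays so when $Q$ is scaled down to $0$. Hence $B_j=B_j^-\cup B_j^+$, with $n$ roots in $\operatorname{Re}\beta<0$ and $n$ roots in $\operatorname{Re}\beta>1$. The sum of the roots does not depend on $j$ or $r$:
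\[
\sum_{\delta\in B_j}\delta=\chi:=\sum_{i=1}^n\left(1-\frac{\mu_i}{s_i}\right).
\]

We call $z=(w,\dot w,x)$, a vector of length $2n+1$, a \emph{state}. The state of the solution at $y$ is $z(y):=(w(y),\partial_yw(y),e^y)$. It is bounded as $y\to-\infty$ and $O(e^y)$ as $y\to\infty$. Define a vector $c(\beta,z)$ by
\[
c_i(\beta,z):=\beta(\beta-1)\left\{s_i\dot w_i+(s_i(\beta-1)+\mu_i)w_i\right\}+\beta(r-\mu_i)x-(\beta-1)r.
\]
Along a solution of (\ref{eq-ODE}), direct differentiation gives $(\partial_y-\beta)c=-\beta(\beta-1)H_j(\beta)w$. Multiplying by the adjugate matrix, we get
\begin{equation}\label{eq-key}
(\partial_y-\beta)\adj H_j(\beta)\,c(\beta,z(y))=-\beta(\beta-1)F_j(\beta)w(y).
\end{equation}
For $j\ge1$, the matrices $H_{j-1}$ and $H_j$ differ only in the entry $(j,j)$, so their adjugates have the same $j$th row. We may therefore define
\begin{equation}\label{eq-p}
p_j(\beta,z):=\left(\adj H_{j-1}(\beta)\,c(\beta,z)\right)_j=\left(\adj H_j(\beta)\,c(\beta,z)\right)_j.
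\end{equation}
Diagonal cofactors have degree $2n-2$ in $\beta$, and the others have degree at most $2n-4$. Hence
\begin{equation}\label{eq-deg}
\deg_\beta p_j(\beta,z)\le2n\quad\text{on the hyperplane }\calH_j:=\{z:w_j=0\}.
\end{equation}

Let $k$ be the splitting field of $F_0\cdots F_m$ over $\bbC(r)$, and let $\Gamma_j$ be the full symmetric group of $B_j$.

\begin{prop}\label{prop-Galois}
For generic parameters, the roots in $B_0,\dots,B_m$ are distinct elements of $k$, and the Galois group of $k/\bbC(r)$ is $\Gamma_0\times\dots\times\Gamma_m$.
\end{prop}

\begin{proof}
Let $D_j\in\bbC[r]$ be the discriminant of $F_j$. We show that
\begin{enumerate}
\item[(a)] $F_j$ is irreducible in $\bbC[\beta,r]$;
\item[(b)] for every $r\in\bbC$, $F_j$ has at least $2n-1$ distinct roots;
\item[(c)] no product of a nonempty subfamily of $D_0,\dots,D_m$ is a square.
\end{enumerate}

\noindent{\bf Step 1:} Allow complex parameters, with the $s_i$ distinct and nonzero. As $r\to\infty$ the roots behave like $\pm\sqrt{r/s_i}$. So $D_j$ always has degree $n(2n-1)$, and its zeros vary continuously with the parameters. Also $F_j$ always has total degree $2n$. It follows that (a), (b) and (c) are open conditions. They are preserved by field automorphisms of $\bbC$, which act transitively on the dense set of algebraically independent tuples. So it suffices to give one example for each condition. Write $g_i(\beta)-r$ for the diagonal entries of $H_j$.

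\noindent{\bf Step 2:} Property (a) is clear for $n=1$. For $n\ge2$, let $Q$ be a cycle with unit rates, so that $F_j=\prod_i(g_i-r)\pm1$. Let $A$ be a factor of degree less than $n$ in $r$. Then $A(\beta,g_i(\beta))$ divides $1$, so it is a constant $a_i$. By interpolation,
\[
A=\sum_ia_i\prod_{l\ne i}\frac{r-g_l}{g_i-g_l}.
\]
The coefficient of $r^p$ is a polynomial in $\beta$ of size $O(\beta^{-2p})$. Hence $A$ is constant, which proves (a).

For (b) and (c), take $Q$ upper triangular, so that $F_j=\prod_i(g_i-r)$. For fixed $j$, the $g_i$ are arbitrary quadratics up to a common additive constant. A multiple root comes from the vertex of one parabola or from an intersection of two. For a general choice these points lie at different heights, which gives (b). Up to a square, $D_j$ equals $\prod_i(r-r_i+\eta\one_{\{i\le j\}})$, where the $r_i$ are the heights of the vertices for $j=0$. Choose the $2n$ numbers $r_i$, $r_i-\eta$ distinct. Then $D_0$ is not a square, and a product with largest index $j\ge1$ contains $r-r_j+\eta$ to an odd power. This gives (c).

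\noindent{\bf Step 3:} The Galois group of $F_j$ is generated by the monodromies around its finite branch points. By (b) these are transpositions, and by (a) the group is transitive. So it is $\Gamma_j$.

Suppose inductively that $F_0\cdots F_{j-1}$ has group $\Gamma_0\times\dots\times\Gamma_{j-1}$. The intersection of its splitting field with that of $F_j$ is Galois over $\bbC(r)$. Every proper normal subgroup of $\Gamma_j$ consists of even permutations, so a nontrivial intersection would contain $\sqrt{D_j}$. But each quadratic subfield of the first field is generated by the square root of a product of some of $D_0,\dots,D_{j-1}$. This contradicts (c).
\end{proof}

We record one consequence, obtained by applying a transposition and subtracting. For generic parameters and $\lambda_\delta\in\bbC(r)$,
\begin{equation}\label{eq-rel}
\sum_{\delta\in B_j\cup\{1\}}\lambda_\delta\delta=0\quad\Longrightarrow\quad
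\lambda_\delta=\alpha\ \ (\delta\in B_j),\quad\lambda_1=-\chi\alpha\quad\text{for some }\alpha.
\end{equation}
Note that $\chi$ is then a transcendental number.

In the rest of this section the parameters are generic. Define affine functions of the state, with coefficients in $k$, by
\[
f_0:=1,\qquad f_1:=x,\qquad f_\delta(z):=\left(\adj H_j(\delta)\,c(\delta,z)\right)_1\quad(\delta\in B_j).
\]
An element $\gamma$ of the Galois group sends $f_\delta$ to $f_{\gamma\delta}$.

\begin{lem}\label{lem-coord}
\begin{enumerate}
\item[(a)] For $0\le j\le m$, the functions $f_\delta$, $\delta\in B_j\cup\{1\}$, are affine coordinates on the state space, and $e^{-\delta y}f_\delta$ is constant along every solution of the $j$th equation (\ref{eq-ODE}).
\item[(b)] For $1\le j\le m$, any $2n+1$ of the functions $f_\delta$, $\delta\in B_{j-1}\cup B_j\cup\{0,1\}$, form a basis of the affine functions on $\calH_j$.
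\end{enumerate}
\end{lem}

\begin{proof}
A root $\delta\in B_j$ has degree $2n$ over $\bbC(r)$, so no diagonal cofactor of $H_j$ vanishes at $\delta$. Thus $\adj H_j(\delta)$ has rank one and no zero row.

(a) The second assertion follows from (\ref{eq-key}). It shows that the linear parts of the $f_\delta$, $\delta\in B_j$, restricted to $x=0$, are left eigenvectors of the homogeneous first-order system for $(w,\dot w)$. They are nonzero because the coefficient of $\dot w$ is nonzero. Their eigenvalues are distinct, so they are independent.

(b) For each listed $\delta$, the function $p_j(\delta,\cdot)$ is a nonzero multiple of $f_\delta$. For the roots this follows from (\ref{eq-p}) and the rank-one property. For $\delta=0,1$ it holds because $-H_j(0)$ and $-H_j(1)$ have nonnegative inverses, while $c(0,z)=r\one$ and $c(1,z)=x(r\one-\mu)$. By (\ref{eq-deg}) and Lagrange interpolation, any $2n+1$ of the listed functions span all the others on $\calH_j$. By (a) they span the affine functions on $\calH_j$, a space of dimension $2n+1$.
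\end{proof}

Let $\calO$ be the set of $r_0>r_*$ near which the ordering of the thresholds is constant, less the finitely many points at which, for some labelling, roots collide or the coordinates in (a) degenerate. This set is open and dense. For $r_0\in\calO$ we regard $k$ as a subfield of $\calM$.

Put $z_j:=z(y_j)$ and $\Delta_j:=y_{j+1}-y_j$. Lemma \ref{lem-coord}(a) and the growth of $z(y)$ give
\begin{equation}\label{eq-system}
\left\{\begin{array}{ll}
z_j\in\calH_j, & 1\le j\le m,\\
f_\delta(z_1)=0, & \delta\in B_0^-,\\
f_\delta(z_{j+1})=e^{\delta\Delta_j}f_\delta(z_j), & \delta\in B_j\cup\{1\},\ 1\le j<m,\\
f_\delta(z_m)=0, & \delta\in B_m^+.
\end{array}\right.
\end{equation}

\begin{lem}\label{lem-analytic}
The $y_j$ and $z_j$ are analytic functions of $r$ on $\calO$.
\end{lem}

\begin{proof}
Omitting the identities for $\delta=1$, (\ref{eq-system}) is a system of $m(2n+1)$ holomorphic equations in the $m(2n+1)$ unknowns $w(y_j),\dot w(y_j),y_j$. Our solution is continuous in $r$, so it suffices to show that the linearization is injective.

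The unknowns describe solutions $W_0,\dots,W_m$ of the equations (\ref{eq-ODE}) on the whole line, where $W_{j-1}$ and $W_j$ have the same value and slope at $y_j$. Since $w_j(y_j)=0$, their second derivatives agree there too. A vector in the kernel consists of variations $\psi_j$ of $W_j$, which solve $H_j(\partial_y)\psi_j=0$, and variations $\widehat y_j$ of $y_j$. The terms with $\widehat y_j$ cancel in the matching conditions. So the $\psi_j$ glue to a $C^1$, piecewise $C^2$ function $\psi$, and $\psi(\pm\infty)=0$ by the second and fourth lines of (\ref{eq-system}).

Taking real and imaginary parts, we may assume $\psi$ real. Since $r>0$, the equation rules out a positive maximum or a negative minimum over all components and all $y$. Hence every $\psi_j$ vanishes. The first line of (\ref{eq-system}) now gives $\dot w_j(y_j)\widehat y_j=0$, and $\dot w_j<0$ by Lemma \ref{lem-basic}.
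\end{proof}

\section{One stopping regime}
\begin{thm}\label{thm-one}
Let $m=1$. For all parameters,
\begin{equation}\label{eq-product}
x_1^*=\prod_{\delta\in B_0^+}\frac{\delta}{\delta-1}\prod_{\delta\in B_1^+}\frac{\delta-1}{\delta}.
\end{equation}
For generic parameters, $x_1^*$ has degree exactly $\binom{2n}{n}^2$ over $\bbC(r)$, and it is expressible by radicals over $\bbC(r)$ if and only if $n\le2$.
\end{thm}

\begin{proof}
{\bf Step 1:} Put $p(\beta):=p_1(\beta,z(y_1))$. Integrating (\ref{eq-key}) on each side of $y_1$, we obtain
\begin{align*}
p(\beta)&=\beta(\beta-1)F_1(\beta)\int_0^\infty e^{-\beta y}w_1(y_1+y)\,dy, &&\operatorname{Re}\beta>1,\\
p(\beta)&=-\beta(\beta-1)F_0(\beta)\int_{-\infty}^0 e^{-\beta y}w_1(y_1+y)\,dy, &&\operatorname{Re}\beta<0.
\end{align*}
So $p$ vanishes on $B_0^-\cup B_1^+$, with multiplicities. By (\ref{eq-deg}), it is a constant multiple of $\prod_{\delta\in B_0^-\cup B_1^+}(\beta-\delta)$. Since $H_0(0)\one=-r\one$ and $H_0(1)\one=\mu-r\one$, we have $p(0)=-F_0(0)\ne0$ and $p(1)=-x_1^*F_0(1)$. Dividing gives (\ref{eq-product}).

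\noindent{\bf Step 2:} Put $P(I):=\prod_{\delta\in I}\delta/(\delta-1)$. By Proposition \ref{prop-Galois}, the conjugates of $x_1^*$ are the quotients $P(I_0)/P(I_1)$, where $I_j\subset B_j$ and $|I_j|=n$. We show that they are distinct.

Suppose that $(I_0,I_1)$ and $(\widetilde I_0,\widetilde I_1)$ give the same quotient and, say, $I_0\ne\widetilde I_0$. Then $P(I_0)/P(\widetilde I_0)$ is fixed by $\Gamma_0$. Transposing $\delta\in I_0\setminus\widetilde I_0$ with $\tdel\in\widetilde I_0\setminus I_0$ gives $(1-1/\delta)^2=(1-1/\tdel)^2$, and hence $1/\delta+1/\tdel=2$. By symmetry this holds for every pair in $B_0$. That is impossible for $n\ge2$, since the roots are distinct. It is impossible for $n=1$, since $\delta+\tdel$ is constant and $\delta\tdel$ is not.

The group $\Gamma_0\times\Gamma_1$ therefore acts faithfully on the conjugates. It is solvable exactly when $2n\le4$.
\end{proof}

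As a check, take the first numerical example of \cite{AT}, whose regime $0$ is our regime $2$. Here $r=0.1$, $\mu=(0.05,-0.1)$, $\sigma=(0.1,0.2)$, $q_{12}=1$, $q_{21}=2$ and $\eta=1$. Then $B_0^+\approx\{3.5242,17.1793\}$ and $B_1^+\approx\{9.0238,19.3748\}$. Formula (\ref{eq-product}) gives $x_1^*\approx1.2501$, in agreement with \cite{AT}.

\section{Several stopping regimes}
From now on $n\ge m\ge2$, the parameters are generic, and $r_0\in\calO$. By Lemma \ref{lem-analytic}, all quantities in (\ref{eq-system}) lie in $\calM$. We write $\td(\cdot/M)$ for the transcendence degree over $M$, and put
\[
N:=(m-1)(2n+1),\qquad t_{j,\delta}:=\delta\Delta_j,\qquad u_{j,\delta}:=e^{t_{j,\delta}}\qquad(1\le j<m,\ \delta\in B_j\cup\{1\}).
\]
The letters $z,x^*,\Delta,t,u$ now denote the whole tuples, and $u^\lambda$ denotes a monomial. We shall use the Ax--Schanuel theorem \cite[Theorem 3]{Ax}: if $p\ge1$ holomorphic germs $g_1,\dots,g_p$ are linearly independent over $\bbQ$ modulo $\bbC$, then $\td(g,e^g/\bbC)\ge p+1$. In particular $\td(g,e^g/k)\ge p$.

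The linear conditions in (\ref{eq-system}) say that $z$ lies in $Z:=Z_1\times\dots\times Z_m$, where
\[
Z_1:=\calH_1\cap\{f_\delta=0,\ \delta\in B_0^-\},\qquad Z_m:=\calH_m\cap\{f_\delta=0,\ \delta\in B_m^+\},
\]
and $Z_j:=\calH_j$ for $1<j<m$. By Lemma \ref{lem-coord}(b), $Z_1$ and $Z_m$ have dimension $n$, so $\dim Z=2n(m-1)$. The next proposition says that there are no other relations.

\begin{prop}\label{prop-generic}
The thresholds are distinct, $z$ is a generic point of $Z$ over $k$, and
\begin{equation}\label{eq-u}
u_{j,\delta}=f_\delta(z_{j+1})/f_\delta(z_j),\qquad \td(u/k)=2n(m-1).
\end{equation}
No nontrivial monomial in $x_1^*$ and $u$ lies in $k$. The $\Delta_j$ are algebraically independent over $k(z)$, so $L:=k(z,\Delta)$ satisfies $\td(L/k)=N$.
\end{prop}

\begin{proof}
We first allow thresholds to coincide and coefficients $f_\delta(z_j)$ to vanish, and then exclude this by comparing two bounds for $\td(u/k)$. Let $J:=\{1\le j<m:\Delta_j\ne0\}$ and $a:=|J|$. For $j\in J$, let $I_j$ be the set of $\delta\in B_j$ with $f_\delta(z_j)=0$, or equivalently $f_\delta(z_{j+1})=0$. Put
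\[
I_0:=B_0^-,\quad I_m:=B_m^+,\quad\iota:=\sum_{j\in J}|I_j|,\quad
\Theta:=\{\alpha\in\bbQ^J:\alpha\cdot\Delta\in\bbC\},\quad b:=\dim\Theta.
\]

\noindent{\bf Step 1:} We begin with an observation. Let $A$ be a $\Gamma_j$-stable affine subspace defined over $k$, and let $I\subset B_j$. Suppose that at some point of $A$, over an extension of $k$, all $f_\delta$ with $\delta\in I$ vanish but $f_{\tdel}\ne0$ for some $\tdel\in B_j$. Then the equations $f_\delta=0$, $\delta\in I$, lower the dimension of $A$ by exactly $|I|$. Indeed, if one equation $f_\delta=0$ followed on $A$ from the others, then so would $f_{\tdel}=0$, by transposing $\delta$ and $\tdel$. The same holds for the linear parts of the $f_\delta$.

There are $a+1$ distinct thresholds, which we call nodes. A node $\nu$ corresponds to consecutive elements $j<l$ of $J\cup\{0,m\}$. Its state $z_{j+1}=\dots=z_l$ lies in
\[
Y_\nu:=\{w_{j+1}=\dots=w_l=0,\ f_\delta=0\text{ for }\delta\in I_j\cup I_l\}.
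\]
At this state the $f_\delta$, $\delta\in B_j$, do not all vanish. Otherwise, by Lemma \ref{lem-coord}(a), $v_1$ would be affine on an interval. The same is true for $B_l$. Applying the observation with $\Gamma_j$ and then with $\Gamma_l$, we get
\begin{equation}\label{eq-dim}
\dim Y_\nu=2n+1-(l-j)-|I_j|-|I_l|,\qquad\sum_\nu\dim Y_\nu=2na-(m-1-a)-2\iota.
\end{equation}
If $\dim Y_\nu>0$, then $x$ is not constant on $Y_\nu$. For otherwise the direction space of $Y_\nu$ lies in $\{x=0\}$. At a nonzero vector of it, the linear parts of the $f_\delta$ do not all vanish, either for $B_j$ or for $B_l$. The observation, applied to $\{w_{j+1}=\dots=w_l=x=0\}$, then gives that direction space the dimension $\dim Y_\nu-1$, a contradiction.

If $a=0$, then (\ref{eq-dim}) gives the negative dimension $1-m$. So $a\ge1$, and no node has both $j=0$ and $l=m$. Let $n_0$ be the number of nodes with $\dim Y_\nu=0$. At each of them, $(l-j-1)+\sum_{i\in\{j,l\}\cap J}|I_i|\ge n\ge2$. Summing gives $2n_0\le(m-1-a)+2\iota$, and hence
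\begin{equation}\label{eq-ell}
n_0\le\ell:=(m-1-a)+\iota.
\end{equation}

\noindent{\bf Step 2:} We prove that
\begin{equation}\label{eq-lower}
\td(u/k)\ge2na-b.
\end{equation}
Let $\calI$ be the set of the $(2n+1)a$ indices $(j,\delta)$ with $j\in J$. For a vector $\lambda$ indexed by $\calI$, put $\phi_j(\lambda):=\sum_\delta\lambda_{j,\delta}\delta$, so that $\lambda\cdot t=\sum_j\phi_j(\lambda)\Delta_j$. Let $\Lambda:=\{\lambda\in\bbQ^\calI:\lambda\cdot t\in\bbC\}$. Let $\Lambda_k$ be its $k$-span, and let $R$ be the kernel of $\phi=(\phi_j)_{j\in J}$ on $\Lambda_k$.

By the Ax--Schanuel theorem, $\td(\Delta,u/k)\ge(2n+1)a-\dim\Lambda$. On the other hand, $\Delta$ solves a linear system over $k$ of rank $\dim\Lambda-\dim R$, so $\td(\Delta/k)\le a-\dim\Lambda+\dim R$. It remains to show that $\dim R\le b$.

Let the Galois group act on the entries of vectors. For $\lambda\in\Lambda_k$ we have $\lambda\cdot t\in k$ and $(\gamma\lambda)\cdot t=\gamma(\lambda\cdot t)$. Take $\lambda\in R$ and $\gamma\in\Gamma_j$. Then $\phi_i(\gamma\lambda)=\gamma\phi_i(\lambda)=0$ for $i\ne j$. If $j\in J$, we also get $\phi_j(\gamma\lambda)\Delta_j=(\gamma\lambda)\cdot t=0$. Thus $R$ is Galois-stable, and its reduced echelon basis has entries in $\bbC(r)$.

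Write $[\alpha,\widetilde\alpha]$ for the vector with entries $\alpha_j$ on $\{j\}\times B_j$ and $\widetilde\alpha_j$ at $(j,1)$. By (\ref{eq-rel}), $R$ consists exactly of the vectors $[\alpha,-\chi\alpha]$ in $\Lambda_k$. So $R$ has a basis in which $\alpha=\sum_p\alpha^{(p)}\chi^p$ with $\alpha^{(p)}\in\bbQ^J$. Since $\chi$ is transcendental and $\Lambda$ is rational, every coefficient $[\alpha^{(p)},-\alpha^{(p-1)}]$ lies in $\Lambda$, where $\alpha^{(-1)}:=0$. This means that
\[
\chi\,\alpha^{(p)}\cdot\Delta-\alpha^{(p-1)}\cdot\Delta\in\bbC.
\]
By induction on $p$, all $\alpha^{(p)}$ lie in $\Theta$. Hence $\dim R\le b$.

\noindent{\bf Step 3:} We bound $\td(u/k)$ from above. By (\ref{eq-system}), all but $\iota$ of the $u_{j,\delta}$ lie in $k(z)$. The ratios of the thresholds have transcendence degree at most $a-b$, and if $n_0>0$ then one threshold lies in $k$. Together with Step 1, this gives
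\begin{align}
\td(u/k)&\le\iota+\td(x^*/k)+\td(z/k(x^*)),\nonumber\\
\td(x^*/k)&\le a-b+1-\one_{\{n_0>0\}},\nonumber\\
\td(z/k(x^*))&\le\sum_\nu(\dim Y_\nu-1)+n_0.\label{eq-fibre}
\end{align}
Adding these and using (\ref{eq-dim}), we find
\[
\td(u/k)\le2na-b-(\ell-n_0)-\one_{\{n_0>0\}}.
\]
Comparison with (\ref{eq-ell}) and (\ref{eq-lower}) gives $n_0=\ell=0$, and equality in all three bounds. In particular the thresholds are distinct, $I_j$ is empty for $1\le j<m$, and the spaces $Y_\nu$ are the $Z_j$.

\noindent{\bf Step 4:} We show that $b=0$. Put $\Phi_j:=\prod_{\delta\in B_j}f_\delta$, so that $e^{\chi\Delta_j}=\Phi_j(z_{j+1})/\Phi_j(z_j)$. Lemma \ref{lem-coord}(a) implies the following fact.
\begin{quote}
$(*)$ On an affine space of positive dimension on which $x$ is constant, $\Phi_j$ is not a nonzero constant.
\end{quote}
Suppose that $\alpha\in\Theta$ is a nonzero integer vector, and let $j$ be its last nonzero index. Since $e^{\chi\alpha\cdot\Delta}$ is constant, $\Phi_j(z_{j+1})$ is algebraic over $k(z_1,\dots,z_j)$. By equality in (\ref{eq-fibre}), $z_{j+1}$ is a generic point of $Z_{j+1}\cap\{x=x_{j+1}^*\}$ over $k(x^*,z_1,\dots,z_j)$. This space has dimension at least $n-1\ge1$, which contradicts $(*)$. So $b=0$, and $\td(z/k)=\td(u/k)=\dim Z$.

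\noindent{\bf Step 5:} Suppose that $(x_1^*)^cu^\lambda\in k$ with $\lambda\ne0$. Let $j$ be the last index for which some $\lambda_{j,\delta}\ne0$. Then $\prod_\delta f_\delta^{\lambda_{j,\delta}}$ is constant on $Z_{j+1}$. By Lemma \ref{lem-coord}(b), the $f_\delta$, $\delta\in B_j\cup\{1\}$, are nonconstant and pairwise nonproportional on $Z_{j+1}$. This contradicts unique factorization. So $\lambda=0$, and then $c=0$ because $x$ is not constant on $Z_1$.

It follows that $\Lambda=0$. The Ax--Schanuel theorem now gives $\td(L/k)\ge N=\dim Z+m-1$, which completes the proof.
\end{proof}

We need two more properties of the functions (\ref{eq-u}).

\begin{lem}\label{lem-free}
For each $1\le j<m$, the elements $u_{j,1}$, $\prod_{\delta\in B_j}u_{j,\delta}$ and all $u_{i,\delta}$ with $i\ne j$ are algebraically independent over $k$.
\end{lem}

\begin{proof}
Let $U_i$ be the invertible affine map that multiplies each coordinate $f_\delta$, $\delta\in B_i\cup\{1\}$, by $u_{i,\delta}$. Then $U_iz_i=z_{i+1}$. Define
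\[
A_1:=Z_1\cap\{x=x_1^*\},\qquad A_{i+1}:=U_iA_i\cap\calH_{i+1}\quad(i<j).
\]
The space $A_i$ contains $z_i$, and $x$ is constant on it. It is defined over the field generated over $k$ by $x_1^*$ and the $u_{l,\delta}$ with $l<i$.

We claim that $\dim A_i=n-i$. This is true for $i=1$. Assume it for some $i<j$, and choose a point $\widetilde z\ne z_i$ of $A_i$ with coordinates in $k(z_1,\dots,z_i)$. Write $w_{i+1}=\sum\alpha_\delta f_\delta$, the sum being over $B_i\cup\{0,1\}$. By Lemma \ref{lem-coord}(b), all $\alpha_\delta$ are nonzero, and up to scaling this sum is the only linear relation among these $f_\delta$ on $\calH_{i+1}$. Now
\[
w_{i+1}(U_i\widetilde z)=\sum_\delta\alpha_\delta\frac{f_\delta(\widetilde z)}{f_\delta(z_i)}f_\delta(z_{i+1}),
\]
and $z_{i+1}$ is generic in $\calH_{i+1}$ over $k(z_1,\dots,z_i)$. If this expression vanished, all the ratios would equal the ratio for $\delta=0$, namely $1$. That would force $\widetilde z=z_i$. So $U_iA_i\not\subset\calH_{i+1}$, and the claim follows.

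Let $K$ be generated over $k$ by $x_j^*$, $\Phi_j(z_j)$ and the $u_{i,\delta}$ with $i<j$. It contains $x_1^*$. Since $n-j\ge1$, $(*)$ gives $\td(z_j/K)\le n-j-1$, and $z_1,\dots,z_{j-1}$ have coordinates in $K(z_j)$. Therefore
\[
\td(K/k)\ge n+2n(j-1)-(n-j-1)=(2n+1)(j-1)+2,
\]
so the generators of $K$ are algebraically independent.

The same argument can be run from $Z_m$ down to $Z_{j+1}$, ending with a space of dimension $n-m+j\ge1$. It shows that $x_{j+1}^*$, $\Phi_j(z_{j+1})$ and the $u_{i,\delta}$ with $i>j$ are independent. The two families depend on different factors of $Z$, so their union is independent. The lemma follows by taking the ratios $x_{j+1}^*/x_j^*$ and $\Phi_j(z_{j+1})/\Phi_j(z_j)$.
\end{proof}

\begin{lem}\label{lem-rigid}
If a $k$-derivation $D$ of $k(z)$ satisfies $Du_{j,\delta}=\xi_{j,\delta}u_{j,\delta}$ for all $(j,\delta)$, with $\xi\in\bbC^N$, then $\xi=0$.
\end{lem}

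\begin{proof}
By Lemma \ref{lem-coord}(b), the $f_\delta$ with $\delta\in B_{j-1}^-\cup B_j^+$ are coordinates on $\calH_j$. In these coordinates, $x$ and each $f_\delta$ with $\delta\in B_{j-1}^+\cup B_j^-$ have all their coefficients nonzero, including the constant term. Thus $Z$ has the coordinates $f_\delta(z_{j+1})$, $\delta\in B_j^-$, and $f_\delta(z_j)$, $\delta\in B_j^+$, where $1\le j<m$.

Put $\epsilon_\delta:=u_{j,\delta}^{\mp1}$ for $\delta\in B_j^\pm$. Each $\epsilon_\delta$ is the corresponding coordinate divided by a function that does not vanish at the origin. So the $\epsilon_\delta$ are local coordinates at the origin, and on power series in them $D$ acts as $\sum\mp\xi_{j,\delta}\epsilon_\delta\,\partial/\partial\epsilon_\delta$.

The series of $u_{j,1}=x_{j+1}^*/x_j^*$ has a nonzero constant term, and a nonzero coefficient of $\epsilon_\delta$ for every $\delta\in B_j$. In the identity $Du_{j,1}=\xi_{j,1}u_{j,1}$, the constant terms give $\xi_{j,1}=0$. The linear terms then give $\xi_{j,\delta}=0$ for $\delta\in B_j$.
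\end{proof}

\section{Irreducibility}\label{sec-irr}
Let $\calU\supset\calM$ be any algebraically closed differential field whose constants are $\bbC$. For a subfield $M$, let $\Omega_M$ be the space of differentials of $\calU$ over $M$. Recall that $\td(g_1,\dots,g_p/M)$ is the dimension of the span of $\rd g_1,\dots,\rd g_p$ in $\Omega_M$. If $M$ is a differential subfield, then $\Omega_M$ carries the Lie derivative
\[
\nabla(f\,\rd g):=f'\,\rd g+f\,\rd(g').
\]
We use the following fact \cite[Proposition 4]{R}: if $\sum_sc_s\,\rd h_s/h_s=\rd g$ in $\Omega_M$, where the $c_s\in M$ are linearly independent over $\bbQ$, then $g$ and all $h_s$ are algebraic over $M$.

For a complex subspace $A\subset\bbC^p$, let $\olA$ be the smallest subspace that contains $A$ and is spanned by integer vectors. The next lemma is the central step in Ax's proof of his theorem.

\begin{lem}\label{lem-Ax}
Let $M\supset\bbC$ be a differential subfield of $\calU$, and let $h_i'=g_i'h_i$ with $h_i\ne0$ for $1\le i\le p$. Put $\omega_i:=\rd h_i/h_i-\rd g_i\in\Omega_M$ and $A:=\{a\in\bbC^p:a\cdot\omega=0\}$. Then $\nabla\omega_i=0$, and the $\omega_i$ span a space of dimension $p-\dim A$ over $\calU$. The elements $a\cdot g$ $(a\in A)$ and $h^\lambda$ $(\lambda\in\olA\cap\bbZ^p)$ are algebraic over $M$.
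\end{lem}

\begin{proof}
We have $\nabla\omega_i=\rd(h_i'/h_i-g_i')=0$. So the space of $\calU$-linear relations among the $\omega_i$ is closed under differentiation, and its reduced echelon basis is constant. This gives the dimension.

Write $a\in A$ as $\sum_sc_s\lambda^{(s)}$, with integer vectors $\lambda^{(s)}$ and with $c_s\in\bbC$ independent over $\bbQ$. By the quoted fact, $a\cdot g$ and all $h^{\lambda^{(s)}}$ are algebraic over $M$. The $\lambda$ for which $h^\lambda$ is algebraic thus form a saturated lattice whose span contains $A$, and hence $\olA$.
\end{proof}

From now on $\omega$ denotes the $N$ forms $\rd u_{j,\delta}/u_{j,\delta}-\rd t_{j,\delta}$. Since $k$ is algebraically closed in $k(z)$, Proposition \ref{prop-generic} and Lemma \ref{lem-Ax} show that they are linearly independent in $\Omega_k$.

\begin{prop}\label{prop-dich}
For every differential field $M$ with $k\subset M\subset\calU$, we have $\td(L/M)\in\{0,N\}$.
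\end{prop}

\begin{proof}
{\bf Step 1:} For a subspace $A\subset\bbC^N$, let $K(A)\subset L$ be generated over $k$ by the $u^\lambda$, $\lambda\in\olA\cap\bbZ^N$, and the $a\cdot t$, $a\in A$. Define the excess
\[
\ex(A):=\td(K(A)/k)-\dim A.
\]
It is nonnegative, because the forms $a\cdot\omega$, $a\in A$, lie in the span of $\rd K(A)$ in $\Omega_k$. The field $K(A_1+A_2)$ is algebraic over $K(A_1)K(A_2)$, and $K(A_1\cap A_2)\subset K(A_1)\cap K(A_2)$. Hence
\[
\ex(A_1+A_2)+\ex(A_1\cap A_2)\le\ex(A_1)+\ex(A_2).
\]
So an intersection of two subspaces of excess zero has excess zero.

Let $1\le j<m$. By Proposition \ref{prop-generic}, $(z,\Delta)$ is a generic point of a $\Gamma_j$-stable affine space. So each $\gamma\in\Gamma_j$ extends to a field automorphism of $L$ that fixes $z$ and $\Delta$. By (\ref{eq-u}), it permutes the $u_{j,\delta}$ and the $t_{j,\delta}$ as it permutes the roots. Hence $\ex(\gamma A)=\ex(A)$, where $\gamma$ now acts on $\bbC^N$ by permuting coordinates.

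\noindent{\bf Step 2:} We show that no subspace other than $0$ and $\bbC^N$ has excess zero. Let $A$ be a minimal nonzero subspace of excess zero. Since the $\Delta_j$ are independent over $k(z)$,
\begin{equation}\label{eq-split}
\dim A=h+\rho,\qquad h:=\td(u^\lambda,\ \lambda\in\olA\cap\bbZ^N\,/k)\ge1,
\end{equation}
where $\rho$ is the dimension of the $k$-span of $\phi(A)$.

Suppose first that, for some $j$, every vector of $A$ is constant on $\{j\}\times B_j$. Then the same holds for $\olA$, and Lemma \ref{lem-free} gives $h=\dim\olA$. By (\ref{eq-split}), $A=\olA$ and $\rho=0$. So $\phi$ kills a nonzero integer vector. This contradicts (\ref{eq-rel}), because $\chi$ is irrational.

Thus for every $j$ some vector of $A$ is nonconstant on $\{j\}\times B_j$. By (\ref{eq-rel}) we have $\rho\ge1$, so $\dim A\ge2$. A transposition $\gamma\in\Gamma_j$ fixes a hyperplane of $\bbC^N$ pointwise, so $A\cap\gamma A\ne0$. By Step 1 and minimality, $\gamma A=A$. Taking differences $a-\gamma a$, we see that for every $j$ the space $A$ contains a difference of two unit vectors indexed by $\{j\}\times B_j$. Hence $\rho=m-1$ and $h=\dim A-(m-1)$.

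Consider the linear map $a\mapsto\sum a_{j,\delta}\,\rd u_{j,\delta}/u_{j,\delta}$ from $k(z)^N$ to the differentials of $k(z)$ over $k$. By (\ref{eq-u}) it is onto, with a kernel of dimension $m-1$. Its rank on the span of $\olA$ is $h$. So $A=\olA$, and the span of $A$ contains the whole kernel. Any $\xi\in\bbC^N$ with $\xi\cdot A=0$ therefore defines a linear form on the differentials. This form is a derivation with $Du_{j,\delta}=\xi_{j,\delta}u_{j,\delta}$. By Lemma \ref{lem-rigid}, $\xi=0$. Hence $A=\bbC^N$.

\noindent{\bf Step 3:} Let $A$ be the space of constant relations among the forms $\omega$ in $\Omega_M$. By Lemma \ref{lem-Ax}, $K(A)$ is algebraic over $M$, and
\[
N-\dim A\le\td(L/M)\le N-\td(K(A)/k)=N-\dim A-\ex(A).
\]
So $\ex(A)=0$ and $\td(L/M)=N-\dim A$. By Step 2, this is $0$ or $N$.
\end{proof}

We can now prove the main theorem.

\begin{thm}\label{thm-main}
Let $2\le m\le n$ and $N=(m-1)(2n+1)$, and let the parameters be generic. At every point $r_0$ of the dense open set $\calO$, the following hold.
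\begin{enumerate}
\item[(a)] Each threshold $x_i^*$ satisfies an algebraic differential equation of order $N$ over $\bbC(r)$.
\item[(b)] No threshold is $(N-1)$-reducible.
\item[(c)] If $1\le i\le n$ and $x>0$ is not one of the thresholds at $r_0$, then $r\mapsto v_i(x)$ is not $(N-1)$-reducible.
\end{enumerate}
\end{thm}

\begin{proof}
By Proposition \ref{prop-generic}, each threshold is transcendental over $k$. So by Proposition \ref{prop-dich}, a threshold is transcendental over a differential field $M\supset k$ if and only if $\td(L/M)=N$.

\noindent{\bf Step 1:} Take a tower as in Definition \ref{def-red} with $d=N-1$, and replace each field by its algebraic closure in $\calU$. The first field then contains $k$ and satisfies $\td(L/M)=N$. We show that this equality persists along the tower. A step of type (i) or (iii) has transcendence degree less than $N$. It cannot lower $\td(L/M)$ from $N$ to $0$, so by Proposition \ref{prop-dich} it does not lower it at all.

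Consider a step of type (ii) over $M$. Raising the order, we may assume that the equation is homogeneous. We use basic Picard--Vessiot theory \cite[Chapter 1]{PS}. After enlarging $\calU$ without adding constants, we may assume that it contains a Picard--Vessiot extension $P$ of $M$ for this equation, and then $P$ contains the adjoined solution. The Galois group $G$ of $P/M$ is a connected linear algebraic group, because $M$ is algebraically closed.

Suppose that $L$ is algebraic over $P$. For a connected one-dimensional closed subgroup $G_1\subset G$, we have $\td(P/P^{G_1})=1<N$. By Proposition \ref{prop-dich}, $L$ is algebraic over $P^{G_1}$. So the coefficients of the minimal polynomial of $x_1^*$ over $P$ are algebraic over $P^{G_1}$, and by connectedness they are fixed by $G_1$. Such subgroups generate $G$, since $G$ is generated by its tori and its unipotent elements. The coefficients thus lie in $P^G=M$, a contradiction. This proves (b).

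\noindent{\bf Step 2:} The forms $\omega$ are a basis of the span of $\rd L$ in $\Omega_k$, and $\nabla\omega=0$. So this span is stable under $\nabla$. Since $\nabla\rd g=\rd(g')$, the algebraic closure of $L$ is a differential field. Hence $x_i^*$ and its first $N$ derivatives are algebraically dependent over $\bbC(r)$. By (b), the order of such a relation is exactly $N$. This proves (a).

\noindent{\bf Step 3:} Suppose that $v_i(x)$ lies in the last field $M$ of a tower as in Step 1. Let $M^*$ be the algebraic closure of $ML$, which is a differential field by Step 2. Put $y:=\log x$. Choose $0\le j\le m$ with $y_j<y<y_{j+1}$, and let $y_l$ be a finite endpoint of this interval.

We claim that $y_l$ is transcendental over $M^*$. Otherwise the $N+1$ forms $\omega$ and $\rd x_l^*/x_l^*-\rd y_l$ are dependent in $\Omega_M$. By Lemma \ref{lem-Ax}, a nontrivial monomial in $x_l^*$ and $u$ is algebraic over $M$. Since $\td(L/M)=\td(L/k)$, it is algebraic over $k$, and so it lies in $k$. As $x_l^*=x_1^*u_{1,1}\cdots u_{l-1,1}$, this contradicts Proposition \ref{prop-generic}.

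Write $w_i=\sum\alpha_\delta f_\delta$, the sum being over $B_j\cup\{0,1\}$. The $\alpha_\delta$ with $\delta\in B_j$ are Galois conjugates and are not all zero, so none is zero. With $E_\delta:=e^{\delta(y-y_l)}$, Lemma \ref{lem-coord}(a) gives
\[
v_i(x)-x+1=\alpha_0+\alpha_1x+\sum_{\delta\in B_j}\alpha_\delta f_\delta(z_l)E_\delta.
\]
Some $f_\delta(z_l)$ is nonzero. Hence the $E_\delta$, $\delta\in B_j\cup\{0\}$, are linearly dependent over the differential field $M^*(y_l)$, which contains their logarithmic derivatives. Take a shortest relation, divide it by one of its terms, and differentiate. The resulting shorter relation is trivial, so $E_\delta/E_{\tdel}\in M^*(y_l)$ for some $\delta\ne\tdel$.

The logarithmic derivative of this quotient is $-(\delta-\tdel)'y_l$ plus an element of $M^*$. It has degree one in $y_l$, because $\delta-\tdel$ is moved by the Galois group and so is not constant. But $y_l'\in M^*$, so the logarithmic derivative of any element of $M^*(y_l)$ has degree at most zero in $y_l$. This contradiction proves (c).
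\end{proof}

Every interval of discount rates meets $\calO$, and no threshold is constant on an interval. So the theorem also excludes formulas that are valid only on a small range of $r$.

\section{Conclusions}
For generic parameters, we have determined the nature of the optimal thresholds as functions of the discount rate, for any number of regimes and any regime constraint. A single stopping regime is exactly what makes the threshold algebraic. Radicals suffice exactly when, in addition, there are at most two regimes. With $m\ge2$ stopping regimes the thresholds are irreducible of order $(m-1)(2n+1)$, and the same lower bound holds for the value functions at a fixed initial state.

Definition \ref{def-red} does not cover infinite series or definite integrals depending on $r$, and our results say nothing against such representations. Two questions remain open. One is to describe the exceptional parameters for which the order drops. The other is to carry the analysis over to stopping without the Poisson constraint, as in \cite{GZ,JR}, where the number of characteristic roots changes from one interval to the next.

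\end{document}
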